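# Anneal, Prune and Miss: No Preset Schedule Makes Gradient-Descent ASAP PAC on Eleven Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable architecture search selects an operation by training a softmax mixture of candidates. The ASAP method of Noy et al. cools this mixture and prunes the candidates whose weight falls below a threshold. Its PAC guarantee assumes that the architecture gradients are independent through time, although they contain the current softmax weights as a factor. We ask whether some schedule keeps the guarantee when only the mini-batches are independent. For gradient descent with a fixed learning rate and at least eleven candidates, none does. For every preset non-increasing temperature and every preset threshold sequence, there is an i.i.d. bounded linear loss on which the failure probability is at least $1/2-\gamma$, for any given $\gamma>0$. The bound is $1/4-\gamma$ if the update includes the chain-rule factor $1/T$. Six candidates suffice when the loss distribution may change with time. With two candidates and i.i.d. losses, a PAC policy exists.

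## 1. Introduction

Differentiable search [2] replaces the choice among $N$ operations by a softmax mixture, trains the mixture weights, and rounds them at the end. ASAP [1] spreads the rounding over the whole run: it lowers a temperature $T_t$ and discards each operation whose weight drops below a threshold $\theta_t$.

Pruning cannot be undone, so the choice of $(T_t,\theta_t)$ matters. Theorem 2 of [1] gives a choice under which the best operation is returned with probability $1-\delta$. Its authors consider this schedule conservative and use a faster one in practice.

Two improvements suggest themselves. One is to justify faster cooling. The other is to remove the assumption that the architecture gradients are independent through time. Independent mini-batches do not give this property, since each operation's gradient is multiplied by its current weight.

We show that under the gradient update itself, a PAC schedule cannot cool faster than $1/\log t$, for any $N\ge2$. Our main result is that for $N\ge 11$ slow cooling does not help either: **no preset schedule and threshold policy is PAC**, even for i.i.d. linear losses. The obstacle is not statistical, because ordinary successive elimination [4] solves all these instances.

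The cause is a transient of softmax gradient descent. At constant temperature, inferior operations with a common loss decay at rate $1/t$, so a policy that always stops must sometimes prune at that level. We construct stationary problems in which the *best* operation temporarily falls polynomially below $1/t$.

## 2. Related Work

**Pruning during architecture search.** The analysis in [1] reduces ASAP to successive elimination. XNAS [3] observes that the softmax factor hinders operations that start badly. It changes the optimizer to exponentiated gradient and proves a safe elimination rule for that optimizer. Neither work decides whether the original update can be made safe by tuning its schedules. We know of no earlier lower bound that covers all schedules.

**Softmax gradient dynamics.** Slow escape from a bad softmax initialization is well known [5, 9], and Li et al. [6] obtain exponential delays in Markov decision processes. Without pruning, the gradient bandit algorithm with distinct means still converges almost surely at any constant learning rate [7].

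The closest construction is Lattimore's [8, Theorem 10]. In a diffusion model of the gradient bandit, noise orders two good arms at random, and many bad arms amplify that order. With a number of arms logarithmic in the horizon $n$, the best arm's probability reaches $1/n$. Our first phase uses this mechanism. Conservation of the sum of the logits and the variables $e^{-\alpha_i}$ also appear in [8].

Our new ingredient is a delayed change of leader, from two operations to one. It takes the best weight below $n^{-1.01}$ with a constant number of operations, in discrete time. The feedback models differ, so neither result implies the other.

**Cooling schedules.** Our cooling bound uses sums $\sum_t e^{-d/T_t}$, as in Hajek's criterion for simulated annealing [10]. Cesa-Bianchi et al. [11] prove regret lower bounds for monotone Boltzmann exploration, where the logits are empirical means and nothing is pruned.

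## 3. Method

### 3.1 ASAP on a single mixed operation

Let $\Phi_i(\alpha;T)\propto e^{\alpha_i/T}$ be the softmax over the surviving operations, with $\Phi_i=0$ for pruned ones. Time starts after the grace cycles, at $\alpha_0=0$. Step $t=0,1,\dots$ sets $p_t=\Phi(\alpha_t;T_t)$, receives losses $g_t\in[-1,1]^N$, and updates

$$\alpha_{t+1,i}=\alpha_{t,i}-\eta_t\,p_{t,i}\big(g_{t,i}-\langle p_t,g_t\rangle\big).\tag{1}$$

It then removes every $i$ with $\Phi_i(\alpha_{t+1};T_t)<\theta_t$. The search stops when at most one operation remains.

With $g_{t,i}=\nabla_{\bar o}\mathcal L_{val}\cdot o_i$ and $\eta_t=\eta$, this is Equation (4) of [1]. Differentiating through the temperature gives $\eta_t=\eta/T_t$ instead. We treat both rules.

An *instance* is a law on $[-1,1]^N$ from which the $g_t$ are drawn independently. This corresponds to frozen network weights and a loss that is linear in the mixed output $\bar o$. Every law arises this way, by taking scalar outputs $o_i=g_i$ and $\mathcal L_{val}=\bar o$.

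### 3.2 Annealing schedule and thresholding policy

A *policy* consists of $\eta>0$, a non-increasing sequence $T_t>0$, and an arbitrary sequence $\theta_t\in[0,1]$. It is fixed in advance and may depend on $N$ and $\delta$.

**Definition 1.** A policy is $(0,\delta)$-PAC if, on every instance with a unique operation of smallest mean loss, the search stops and returns that operation with probability at least $1-\delta$.

**Theorem 1.** *Let $N\ge11$. If $\eta_t=\eta$, no policy is $(0,\delta)$-PAC for any $\delta<1/2$. If $\eta_t=\eta/T_t$, no policy is $(0,\delta)$-PAC for any $\delta<1/4$.*

The theorem in [1] does not require identical distributions. In that generality fewer operations suffice.

**Theorem 2.** *Extend Definition 1 to independent $g_t$ whose laws may vary, where one operation has the smallest mean at every step by a fixed positive margin. For $N\ge6$ and either step rule, no policy is $(0,\delta)$-PAC for any $\delta<1/2$.*

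Both proofs begin with restrictions that hold for every $N$.

**Theorem 3.** *Let $N\ge2$ and $\delta<1/2$. Under either step rule, a $(0,\delta)$-PAC policy satisfies*

1. *$\theta_t<1/N$ for all $t$, and $\theta_t\to0$;*
2. *$\limsup_t T_t\log t>0$.*

Some lower bound on $N$ is needed in Theorem 1.

**Theorem 4.** *Let $N=2$, $\delta\in(0,1)$ and $\lambda\in(1/2,1)$. For large enough $A=A(\delta,\lambda)$, the policy $\eta=1/4$, $T_t=1$, $\theta_t=(t+1)^{-\lambda}/A$ is $(0,\delta)$-PAC. If the means differ by $\Gamma$, it stops within $O_{\delta,\lambda}(\Gamma^{-1/(1-\lambda)})$ steps with probability at least $1-\delta$.*

### 3.3 Theoretical Analysis

We outline the construction here. The full proofs are in the supplementary material.

The *lag* of an operation is the amount by which its $\alpha$ trails the largest surviving one. Consider a noiseless problem with one good operation and $N-1$ equally bad ones. A PAC policy must eventually prune the bad ones. Call their lag at that moment $R$. We aim to give a best operation a larger lag by the same time.

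The hard instance has $F=N-4$ bad *donors*, two identical *twins*, and two noisy operations $b$ and $c$ that are slightly better than the twins. Put $\beta=F/(F+2)$. Since $\sum_i\alpha_i=0$, whatever one group loses is gained by the others.

1. With probability near $1/2$, early noise places $b$ behind the twins and $c$ behind $b$. Both stall near $0$, while the falling donors lift the twins to about $\beta R$.
2. The small advantage of $b$ is chosen so that it overtakes the twins shortly before the pruning time. Operation $c$ stays near $0$.
3. The twins fall about $\beta R$ behind $b$. These three weights still sum to $2\beta R$, so $b$ rises to about $\frac43\beta R$.

For $F\ge7$ we have $\frac43\beta\ge\frac{28}{27}>1$, so $c$ is pruned. An arbitrarily small perturbation makes $c$ the unique best operation. The construction also gives a statement about plain softmax descent.

**Corollary 5.** *Let $N\ge11$, $\eta,\gamma>0$ and $T_t=1$, with no pruning. For every large $n$ there is an instance whose unique best operation has weight at most $n^{-1.01}$ after step $n$, with probability at least $1/2-\gamma$.*

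## 4. The Published Schedules

The theoretical temperature in [1] has order $\sqrt{\log t/t}$. It violates part 2 of Theorem 3, whose proof does not need monotonicity. The practical choice of exponential cooling with threshold $0.4/N$, continued indefinitely, violates both parts. The search space of [1] has seven operations, so Theorem 2 applies to it.

These facts do not contradict the conditional theorem of [1]. They show that its hypothesis cannot be weakened to independence of the mini-batches. They also make no claim about the experiments in [1], which use Adam and a finite budget. Our hard instances are worst-case and have very small gaps.

## 5. Conclusion

With eleven or more operations, no preset annealing and thresholding makes update (1) PAC on i.i.d. linear losses. A guarantee needs something more, such as a data-dependent pruning rule, a different optimizer, or a known gap. For i.i.d. losses we leave the cases $3\le N\le10$ open.

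## References

[1] A. Noy et al. ASAP: Architecture search, anneal and prune. arXiv:1904.04123.

[2] H. Liu, K. Simonyan, Y. Yang. DARTS: Differentiable architecture search. arXiv:1806.09055.

[3] N. Nayman et al. XNAS: Neural architecture search with expert advice. arXiv:1906.08031.

[4] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[5] J. Mei et al. Escaping the gravitational pull of softmax. NeurIPS, 2020.

[6] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.

[7] J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. arXiv:2502.07141.

[8] T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219.

[9] J. Mei, I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908.

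[10] B. Hajek. Cooling schedules for optimal annealing. Mathematics of Operations Research, 1988.

[11] N. Cesa-Bianchi, C. Gentile, G. Lugosi, G. Neu. Boltzmann exploration done right. arXiv:1705.10257.

[12] S. Ethier, T. Kurtz. Markov Processes: Characterization and Convergence. Wiley, 1986.

## 6. Supplementary Material

### 6.1 Preliminaries

Write $\Delta y_t=y_{t+1}-y_t$. Update (1) preserves $\sum_i\alpha_i=0$, where pruned operations keep their last value. Operations with identical losses stay equal.

A surviving operation with lag $\ell$ has weight between $e^{-\ell/T}/N$ and $e^{-\ell/T}$. Put $D_t=T_t\log(1/\theta_t)$. After the update at step $t$, an operation is pruned if $\ell>D_t$, and it is kept if $\ell\le D_t-T_t\log N$.

**Breaking ties.** Suppose $i$ has the smallest mean, possibly tied. At each step, with probability $\zeta$, replace $g_t$ by the vector equal to $-1$ at $i$ and $0$ elsewhere. Then $i$ is uniquely best. The probability of any event determined by $n$ steps changes by at most $n\zeta$.

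### 6.2 Proof of Theorem 3

Give operation 1 symmetric losses $\xi_t$ and give all others loss $0$. This forms two groups with equal means. Without pruning, $x=\alpha_2-\alpha_1$ satisfies

$$\Delta x_t=s_t\xi_t,\qquad s_t=N\eta_tp_{t,1}p_{t,2}\ge \eta_te^{-|x_t|/T_t}/N.$$

Let $\underline\eta=\inf_t\eta_t>0$. Say that a group *loses* when it is pruned. If some group almost surely loses, then a particular group loses by a fixed time with probability above $\delta$. Breaking the tie in favor of one of its members contradicts the PAC property.

**Part 1.** If $\theta_t\ge1/N$, take $\xi$ uniform on $[-1,1]$. Then $x_{t+1}\neq0$ almost surely, so a group loses by step $t$.

From now on let $\xi$ be a fair sign. Suppose $\theta_t\ge\theta>0$ infinitely often. Choose $J$ with $J\underline\eta\theta/N>T_0\log(1/\theta)$. At each such large $t$, the last $J$ steps all increase $|x|$ with conditional probability at least $2^{-J}$, by having the sign of $x$.

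In that case $|x_{t+1}|>T_t\log(1/\theta)\ge D_t$. Otherwise each of these steps would have size at least $\underline\eta\theta/N$, contradicting the choice of $J$. Using disjoint blocks of steps, some group almost surely loses.

**Part 2.** Suppose $T_t\log t\to0$. Then $\Lambda_t(d)=\sum_{u\ge t}\eta_ue^{-d/T_u}$ is finite for every $d>0$. Let $d_t$ solve $4N\Lambda_t(d)=d$. We have $d_t\to0$.

Suppose $|x_u|\ge2d_t$ at some time $u\ge t$. While the members of the trailing group all lag by at least $d_t$, each moves by at most $2\eta_ve^{-d_t/T_v}$ at step $v$. By conservation, each lag changes by at most $2N\Lambda_t(d_t)=d_t/2$ in total. The group therefore trails forever, and none of its members can be the sole survivor. This remains true after breaking the tie in favor of one of them, so we count this event as losing too.

It now suffices to show that, without pruning, $x_t\not\to0$ almost surely. Condition on the past at a large time $t$, and put $d=d_t$.

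If $|x_t|<d/2$, stop when $|x_u|\ge d/2$ or $s_u\ge d$. The expected sum of $s_u^2$ before stopping is at most $9d^2/4$. If we never stop, that sum is at least $\underline\eta N^{-2}\Lambda_t(d)=\underline\eta d/(4N^3)$. So for large $t$ we stop with probability at least $1/2$. Then $|x|\ge d/2$, either at once or one step later.

Say $x\ge d/2$, the other sign being the same. If $x\ge2d$ we are done. Otherwise stop when $x\le d/4$, $x\ge2d$ or $s_u\ge4d$. The stopped martingale is bounded by $6d$, so its limit exceeds $d/4$ with probability at least $1/24$. On that event, either $x$ stays above $d/4$ or $|x|$ reaches $2d$.

Thus the conditional probability of $x\not\to0$ is at least $1/48$ at every large $t$. Lévy's zero-one law finishes the proof. ∎

### 6.3 Proof of Theorem 1

Suppose the policy is PAC, so that Theorem 3 applies. In particular $\sup_t\theta_t<1/N$.

#### Units and the reference lag

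The sequence $T_t\log^2t$ is unbounded. Let $m\to\infty$ along its record times. All asymptotic notation refers to this limit and is uniform in $t$. Put

$$t_0=\lceil m/\log^2m\rceil,\qquad h=(\log m)/m.$$

Then $ht_0\to0$ and $T_m/T_{t_0}\to1$.

Measure $\alpha$, $T$ and $D$ in units of $T_{t_0}$, and losses in units of $hT_{t_0}/\eta_{t_0}$. Losses of size $O(h^{-1/2})$ in the new units are admissible for large $m$. Update (1) now has step $h_t=h\eta_t/\eta_{t_0}$, and

$$T_t\le1,\qquad h\le h_t\le h/T_t\qquad(t\ge t_0).$$

Before $t_0$ we have $T_t\ge1$ and $h_t\le h$. On $[t_0,m]$, both $T_t$ and $h_t/h$ tend to $1$ uniformly. Define

$$R_0=\min\Big\{\tfrac13\inf_{t\ge t_0}\log(1/\theta_t),\ \tfrac12\log\log m\Big\}\to\infty .$$

Let $t_1=\lfloor K/h\rfloor$, where $K\to\infty$ slowly, with $K\le\frac12\log m$ and $\log K=o(R_0)$. We will prove finitely many statements about times up to $t_1$ for each large fixed $K$. By a diagonal argument, they persist if $K$ grows slowly enough.

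The first is that in each instance below, nothing is pruned before step $t_1$, with probability $1-o(1)$. Up to $t_0$, the total drift and variance of $\alpha$ are $O(ht_0)$, so all weights are $1/N+o(1)$. From $t_0$ to $t_1$, for fixed $K$, $\alpha$ is bounded in probability while the thresholds tend to zero.

Define the *reference lag* by

$$r_{t_1}=\log K,\qquad \Delta r_t=h_te^{-r_t/T_t}.$$

For $y\ge1$ and $T\le1$ we have $T^{-1}e^{-y/T}\le e^{-y}$. Hence $\Delta r_t=o(1)$, and for each fixed $\kappa>0$,

$$\sum_{t\ge t_1}\frac{h_t}{T_t}e^{-(1+\kappa)r_t/T_t}\le\sum_{t\ge t_1}e^{-\kappa r_t}\Delta r_t=o(1).\tag{2}$$

**Lemma 1.** *Suppose $\Delta y_t=k_th_te^{-y_t/T_t}+\epsilon_t$ on an interval starting at $t_1$, where $k_t\in[N^{-2},N]$ and the partial sums of $\epsilon_t$ are $o(1)$. If $y_{t_1}=\log K+O(1)$, then $y_t=r_t+O(1)$ throughout. The initial condition holds if the recursion runs with $\epsilon_t=0$ from $y_{t_0+1}=o(1)$.*

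*Proof.* We have $y_t\ge\log K-O(1)$, so all steps are $o(1)$. The main term is at most $\Delta r_t$ when $y_t\ge r_t+\log N$, and at least $\Delta r_t$ when $y_t\le r_t-2\log N$. Summing from the last time the relevant inequality failed, or from $t_1$, gives the first statement.

For the second, fix $K$. For large $m$, $e^y$ gains between $h/(2N^2)$ and $2Nh$ per step up to $t_1$. ∎

**Lemma 2.** *There is a first time $n\ge t_1$ with $D_n\le1.02\,r_n$, and $r_n\ge R_0$.*

*Proof.* Give one operation loss $0$ and the others loss $1$. Their common lag satisfies $\Delta y_t=Nh_tp_{t,1}p_{t,2}$, so $y_t=r_t+O(1)$ by Lemma 1. The policy must prune at some step $t\ge t_1$. At that step $D_t<y_{t+1}+\log N\le1.02\,r_t$.

If $n\le m$, then $T_n\ge1/2$, so $r_n\ge D_n/1.02\ge R_0$. If $n>m$, then $e^{2r}$ gains at least $2h$ per step on $[t_1,m]$, so $e^{2r_n}\ge\log m$. ∎

#### The instance

Put $R=r_n$, $F=N-4$, $\beta=F/(F+2)\ge7/9$ and $\kappa=(1-\beta)/10^4$. Let $n_0,n_1,n_2$ be the first times at which $r_t$ reaches $0.99R$, $(1-2\kappa)R$ and $(1-\kappa)R$. Set

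$$\mu=\exp\big(-0.995(1-\beta)R/T_{n_0}\big).$$

Substituting $h_t=e^{r_t/T_t}\Delta r_t$ and using the monotonicity of $T_t$ gives

$$\mu\sum_{t_1\le t<n_0}h_te^{-(\beta-3\kappa)r_t/T_t}\le\mu R\,e^{0.99(1-\beta+3\kappa)R/T_{n_0}}=o(1).\tag{3}$$

In the same way, for $I=[n_1,n_2)$ and for $I=[n_2,n)$,

$$\mu\sum_{t\in I}h_te^{-(\beta+3\kappa)R/T_t}\ge\mu(\kappa R-1)e^{(1-\beta-5\kappa)R/T_{n_0}}\ge e^{\kappa R}.\tag{4}$$

Let $\xi_t$ be independent fair signs, and let $\rho\in(0,1/2)$ be a constant chosen in Lemma 3. The instance is:

| Operations | Number | Loss | Name of $\alpha$ |
|---|---|---|---|
| donors | $F$ | $1$ | $f$ |
| twins | $2$ | $0$ | $a$ |
| $b$ | $1$ | $-\mu+\rho h^{-1/2}\xi_t$ | $b$ |
| $c$ | $1$ | $-\mu+2\rho h^{-1/2}\xi_t$ | $c$ |

With $L=a-f$, conservation gives

$$2a+b+c=-Ff,\qquad a=\beta L-\frac{b+c}{F+2}.\tag{5}$$

**Claim 1.** *Fix $\gamma>0$. Let $n$ be any time with $R=r_n\ge R_0$ and $D_t>1.02\,r_t$ on $[t_1,n)$. For suitable $\rho$, with probability at least $1/2-\gamma-o(1)$, either $c$ is pruned before step $n$ or its lag after the update at step $n$ exceeds $1.02R$. If $\eta_t=\eta/T_t$, the probability bound is halved.*

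For the $n$ of Lemma 2, either outcome prunes $c$. Since $c$ has the smallest mean, breaking the tie in its favor proves Theorem 1. It remains to prove the claim.

#### The initial ordering

Let $w_i=1$ for donors and $w_i=0$ otherwise. Let $v_b=1$, $v_c=2$ and $v_i=0$ otherwise. A bar denotes an average under $p$. Consider

$$dz_i=-p_i\big[(w_i-\bar w)\,ds+\rho(v_i-\bar v)\,dW\big],\qquad p=\Phi(z;1),\quad z(0)=0,\tag{6}$$

where $W$ is a Brownian motion.

**Lemma 3.** *For small enough $\rho$, the following has probability above $1/2-\gamma$: $z_b$ and $z_c$ have finite limits with $z_b(\infty)>z_c(\infty)$, and $z_a-z_f-\log s$ is bounded on $s\ge1$.*

*Proof.* Put $u_i=e^{-z_i}$, $Z=\sum_ie^{z_i}$, $S=\int ds/Z$ and $X=\int dW/Z$. Itô's formula gives

$$du_i=(w_i-\bar w)\,dS+\rho(v_i-\bar v)\,dX+\tfrac12\rho^2p_i(v_i-\bar v)^2\,dS.$$

Since $\sum_ip_i(v_i-\bar v)^2\le4(p_b+p_c)$, it follows that

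$$u_f-u_a=S+E_f,\qquad u_b-u_a=\rho X+E_b,\qquad u_c-u_a=2\rho X+E_c,$$

where each $E_i$ has total variation at most $E:=2\rho^2\int(p_b+p_c)\,dS\le2\rho^2S$.

In particular $u_f\ge S/2$. As $u_f^Fu_a^2u_bu_c=1$, we get $Z\ge\max\{1,(S/2)^{F/4}\}$. The quadratic variation of $X$ is $\int dS/Z$. The part of it accumulated after $S$ passes $S_0$ is therefore at most

$$\psi(S_0)=\int_{S_0}^\infty\min\{1,(S/2)^{-F/4}\}\,dS.$$

This is finite, does not depend on $\rho$, and tends to $0$ as $S_0\to\infty$. So $X$ converges.

Also $S\to\infty$. Otherwise the differences of the $u_i$ would be bounded. Since their product is $1$, $Z$ would be bounded, which forces $S\to\infty$.

As $\rho\to0$, the solution of (6) converges in probability on bounded intervals to the deterministic solution for $\rho=0$. By the uniform tail bound, $X_\infty$ tends in probability to a centered, nondegenerate Gaussian. Hence there is $x>0$ with $\mathbb P(X_\infty>3x)>1/2-\gamma/2$ for all small $\rho$.

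Choose $S_0$ so large that $\psi(S_0)\le x^2/32$ and, by Doob's inequality, with probability at least $1-\gamma/2$ we have $|X-X_\infty|\le x$ whenever $S\ge S_0$. Then take $\rho$ small with $2\rho S_0<x/8$.

With probability above $1/2-\gamma$, we have $X\ge2x$ whenever $S\ge S_0$. At those times, as long as $E\le\rho x/4$, we have $u_b,u_c\ge\rho x$. Then $p_b+p_c\le2/(\rho xZ)$, so

$$E\le2\rho^2S_0+4\rho\,\psi(S_0)/x<\rho x/4.$$

By continuity this bound holds forever. Thus $u_a\to0$, and $u_b,u_c$ converge to limits with $0<u_b<u_c$. Finally $u_f\asymp S$ and $Z\asymp1/u_a\asymp S^{F/2}$, so $s=\int Z\,dS\asymp S^{1+F/2}\asymp u_f/u_a$. ∎

We use the diffusion approximation theorem [12, Theorem 7.4.1] in the following form. Suppose a chain has increments $O(\sqrt h)$ and a convergent starting point. Suppose its conditional means and covariances, divided by $h$, converge locally uniformly to those of an SDE with Lipschitz coefficients. Then the chain at times $\lfloor s/h\rfloor$ converges in law to the solution on bounded intervals.

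This applies to the unpruned process from $t_0$ on, with limit (6). The convergence is uniform over $\mu\le e^{-0.995(1-\beta)R_0}$, a range that shrinks to $0$ and does not depend on $K$. So there is a constant $C$ such that, with probability at least $1/2-\gamma-o(1)$, nothing has been pruned at time $t_1$ and

$$|b|,|c|<C,\qquad b-c>1/C,\qquad |L-\log K|<C.\tag{7}$$

#### Drift and noise

Put $P=Fp_f$ and $q=P+\mu(1-p_b-p_c)\ge0$. The drifts (conditional mean increments) of $f,a,b,c$ are

$$-h_tp_f(1+\mu-q)\le0,\qquad h_tp_a(q-\mu),\qquad h_tp_bq,\qquad h_tp_cq.$$

The remaining increment of operation $i$, its *noise*, is $-\rho h^{-1/2}h_tp_i(v_i-\bar v)\xi_t$. Its square is at most $h_tp_i^2/T_t$.

Call an operation *deep* when its lag is at least $0.505\,r_t$. By (2), the noise it receives while deep has total variance $o(1)$. By Doob's inequality, there is an event $\mathcal H$ of probability $1-o(1)$ on which all partial sums of these noises are $o(1)$. The noises sum to zero over the operations. So on an interval where everything outside the leading group is deep, the leaders' accumulated noise is $o(1)$ too.

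Pathwise statements below are made on $\mathcal H$ and (7).

#### Phase 1: the donors lift the twins

We show by induction on $t\in[t_1,n_0]$ that nothing has been pruned, that $b$ and $c$ have moved by at most $1$, and that $|L-r_t|\le2\kappa r_t$.

While this holds, (5) shows that $b$ and $c$ lag by at least $(\beta-3\kappa)r_t$. All operations except the twins are then deep. The drifts of $b$ and $c$ are at most

$$h_t\big(Fe^{-1.7r_t/T_t}+\mu e^{-(\beta-3\kappa)r_t/T_t}\big).$$

By (2) and (3), both move by only $o(1)$.

The drift of $L$ is

$$h_t\big[p_aP+p_f(1-P)\big]-h_t\mu(p_b+p_c)(p_a-p_f).$$

The bracket lies between $N^{-2}e^{-L/T_t}$ and $Ne^{-L/T_t}$, and the last term sums to $o(1)$ by (3). Lemma 1 gives $L=r_t+O(1)$. All lags are thus at most $r_t+O(1)$, so nothing is pruned and the induction closes.

At time $n_0$ we have

$$b,c=O(1),\qquad b-c\ge\frac1{2C},\qquad a=0.99\beta R+O(1).\tag{8}$$

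#### Phase 2: $b$ overtakes the twins

Put $x=a-b$, and let $\sigma_t$ be the absolute value of its noise, which is known before step $t$. Let $\tau$ be the first time $t\ge n_0$ at which one of the following occurs:

- **(i)** $c$ has been pruned, or $x\le-0.55R$;
- **(ii)** $\sigma_t\ge0.6R$;
- **(iii)** $t=n_2$, or one of these bounds fails:

$$2a+b\ge1.53R,\quad -3R\le f\le0,\quad |c|\le\kappa R,\quad c\le b,\quad x\le(\beta+3\kappa)R.\tag{9}$$

The bounds hold at $n_0$, since $1.98\beta\ge1.54$.

*Step sizes.* This paragraph and the next two use only (8), not $\mathcal H$. Before $\tau$ we have $\max(a,b)\ge0.51R$, so $c$ and any surviving donors are deep and take steps of size $o(1)$. Also $3a=(2a+b)+x\geq0.98R$, so $a\ge c$ and $1-\bar v=P+2p_a-p_c\ge p_a$. Therefore

$$\sigma_t=\rho h^{-1/2}h_t\big[p_a\bar v+p_b(1-\bar v)\big]\ge\rho h^{-1/2}h_tp_ap_b.$$

The drift of $x$ is at most $h_tP$. Its absolute value is at most $3h_tP+4\mu h_tp_ap_b=o(1+\sigma_t)$. When $|x|\ge\kappa R$, every non-leader lags by at least $\kappa R$, so $\sigma_t=o(1)$. Consequently,

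$$\text{each step of }x\text{ before }\tau\text{ is }o(1)\text{ or ends in }[-0.61R,\,0.61R].\tag{10}$$

As $D_t>1.009R$ here, neither $b$ nor the twins are pruned up to time $\tau$. Also $3b=-Ff-c-2x=O(R)$ up to that time. Let $B_t$ be the total drift of $b$ since $n_0$. Optional stopping bounds the conditional mean of $B_\tau$ by $O(R)$. By Markov's inequality we may assume $B_\tau\le R^2$, at a cost of $o(1)$ in probability.

We now show that (iii) does not occur at $\tau$.

*The donors.* Their drift is nonpositive, so $f\le f_{n_0}+o(1)$. Over the times when $f\le-2R$, their drift sums to $o(1)$ by (2). Hence $f\ge-2R-o(1)$.

*Operation $c$.* Let $A_t$ be its total drift since $n_0$. Then $\Delta A\le e^{-(b-c)}\Delta B$. Whenever $b<0.1R$, we have $x=\frac12(2a+b-3b)>0.61R$, so $b$ is deep.

Until $b$ first reaches $3\kappa R$, we therefore have $b-c\ge c_0+B-A$, with $c_0=1/(3C)$. Induction gives $A\le e^{-c_0}B$. Since $\Delta B=o(1)$ during this period,

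$$A\le\sum e^{-(1-e^{-c_0})B}\,\Delta B=O(1).\tag{11}$$

Afterwards $b\ge3\kappa R-o(1)$. Indeed, by (10) it can cross below $3\kappa R$ only by a step of size $o(1)$, and below that level it is deep and has nonnegative drift. The further drift of $c$ is then at most $e^{-\kappa R}R^2=o(1)$.

Thus, up to and including time $\tau$, we have $c<b$ and

$$c=O(1),\qquad 2a+b=-Ff-c\ge1.98\beta R-O(1).\tag{12}$$

*The lead of the twins.* When $x\ge(\beta+2\kappa)R$, (5) gives $\beta L\ge x-O(1)$, so $L\ge(1+\kappa)R$. By (2), the upward drift of $x$ over such times sums to $o(1)$. At those times all operations except the twins are deep. With (10), this gives $x\le(\beta+2\kappa)R+o(1)$.

*The deadline.* If $\tau=n_2$, then (4) gives

$$B_\tau\ge\mu\sum_{n_1\le t<n_2}h_tp_ap_b\ge N^{-2}e^{\kappa R}>R^2,$$

a contradiction.

So, with probability at least $1/2-\gamma-o(1)$, we have $\tau<n_2$, (12) holds, and (i) or (ii) occurs. This event is determined at time $\tau$.

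If $\eta_t=\eta$, then $\sigma_t=O(\sqrt h)$ and (ii) is impossible. Under the other rule, if (ii) occurs without (i), then $|x_\tau|<\kappa R$. With conditional probability $1/2$, the next noise is negative. Then $x_{\tau+1}\le-0.55R$ and (12) still holds. This is the only place where the factor $1/2$ is lost.

#### Phase 3: the twins lift $b$

We may now assume that $c$ is not pruned before step $n$, and that $b-a\ge0.55R$ and (12) hold at some time no later than $n_2$. Then $3b\ge2.6R$, so $b$ leads and all other survivors are deep. A leader is never pruned, because $\theta_t<1/N$.

Operation $b$ has the largest weight and the smallest mean loss, so every difference $b-\alpha_i$ has nonnegative drift. By induction, the others stay deep through step $n$, and no such difference decreases by more than $o(1)$.

Let $y=b-c$, and suppose that $y\le1.025R$ from the start of this phase up to time $n$. The drift of $y$ is at least half that of $b$, and the drift of $c$ is at most $e^{-R/2}$ times that of $b$. The total drift of $y$ is $O(R)$, so $c$ remains $O(1)$ and (12) persists. Since $3.98\beta>3.09$,

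$$2(b-a)=3b-(2a+b)\le3.075R-1.98\beta R+O(1)\le2\beta R.$$

The twins therefore survive, and $q\ge\mu p_a\ge\mu e^{-\beta R/T_t}/N$. By (4), the drift of $y$ over $[n_2,n)$ is at least $e^{\kappa R}/(2N^2)$, a contradiction.

Hence $y$ exceeds $1.025R$ by time $n$, and $y_{n+1}>1.02R$. This proves Claim 1 and Theorem 1. ∎

### 6.4 Proof of Corollary 5

Claim 1 uses only the conclusions of Theorem 3. These hold for $T_t=1$ and $\theta_t=0$, and in this case every $m$ is a record time. Take $m=\lceil\log n\rceil$. Since $e^{r}$ gains at least $h$ per step, $r_n\ge(1-o(1))\log n$. On the event of Claim 1, the weight of $c$ is at most $e^{-1.02r_n}\le n^{-1.01}$. Apply the claim with $\gamma/2$ and break the tie in favor of $c$. ∎

### 6.5 Proof of Theorem 2

A policy that is PAC in the extended sense is PAC on i.i.d. instances. We may therefore keep the units, Lemmas 1 and 2, and $n,R,n_0$ from Section 6.3. None of these used $N\ge11$.

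Take $F=N-3$ donors with loss $1$, so that $\beta=F/(F+2)\ge3/5$. The remaining three operations are:

- $b$, with loss $0$;
- $a$, with loss $0$ before $n_0$ and loss $1$ from $n_0$ on;
- $c$, with loss $0$ except at step $t_0$, where its loss is $\pm\nu/h$ with a fair sign.

Here $\nu=\min\{1,\eta_0/T_0\}$, computed in the original units, which makes the loss admissible. Operation $c$ has the smallest mean at every step, with ties.

With probability $1/2$ the sign is positive, and $b-c=\nu/N+o(1)$ at time $t_0+1$. The rest of the run is deterministic. All differences $b-\alpha_i$ are non-decreasing, $f$ is non-increasing, and $0\le\Delta c\le e^{-(b-c)}\Delta b$.

Until $n_0$ we have $a=b$, and $L=b-f$ satisfies $\Delta L=h_t[p_bP+p_f(1-P)]$. Lemma 1 gives $L=r_t+O(1)$ on $[t_1,n_0]$. All steps are $o(1)$, so the argument for (11) gives $c=O(1)$. By conservation $b=\beta L+O(1)$, and nothing is pruned. At time $n_0$,

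$$b-c\ge0.59R,\qquad -Ff\ge1.188R-O(1).$$

Suppose $c$ survives with $y=b-c\le1.025R$ up to time $n$. Since $\Delta c\le2e^{-R/2}\Delta y$, $c$ remains $O(1)$. Then $b-a=2b+Ff+c\le0.9R$, so $a$ survives. On $[n_0,n)$ this gives

$$\Delta y\ge\tfrac12h_tp_bp_a\ge\frac{e^{0.09R}}{2N^2}\,\Delta r_t.$$

Summing contradicts $y\le1.025R$. So $c$ is pruned by step $n$. Breaking the tie makes $c$ best by a fixed margin at every step, while keeping the failure probability above $\delta$. ∎

### 6.6 Proof of Theorem 4

Let operation 1 be best, and put $x=\alpha_2-\alpha_1$. Write $\mathbb E_t$ for the conditional mean. Then

$$|\Delta x|\le p_1p_2\le\tfrac14,\qquad \mathbb E_t\Delta x=-\tfrac12\Gamma p_1p_2.$$

**Correctness.** In the unpruned process, $Y=1/p_1=1+e^x$ satisfies $|\Delta Y|\le2$ and

$$\mathbb E_t\Delta Y\le e^x\,\mathbb E_t\big[\Delta x+(\Delta x)^2\big]\le1/Y.$$

Taylor's formula gives $\mathbb E_t\Delta(Y^k)\le C_kY^{k-2}$ for $k\ge2$. By induction on even $k$, $\mathbb EY_t^k\le C_k'\,t^{k/2}$ for $t\ge1$. The probability that operation 1 is ever pruned is therefore at most

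$$C_k'A^{-k}\sum_{t\ge1}t^{-k(\lambda-1/2)}.$$

Choose $k$ so that the sum converges, and then $A>2$ so that this bound is at most $\delta$.

**Stopping.** Let $V=e^{-x}-e^x$. We have $-V'p_1p_2=p_1^2+p_2^2\ge1/2$ and $|V''|\le e^{|x|}\le1/(p_1p_2)$. Hence $\mathbb E_t\Delta V\ge\Gamma/4-p_1p_2$, and $V-2x/\Gamma$ has drift at least $\Gamma/4$.

Let $\tau$ be the number of steps taken. Up to time $\min(\tau,t)$, the threshold ensures $e^{|x|}\le2At^\lambda$. Optional stopping gives

$$\frac{\Gamma t}{4}\,\mathbb P(\tau>t)\le2At^\lambda+\frac2\Gamma\log(2At^\lambda).$$

So $\tau$ is almost surely finite. Since $1/(1-\lambda)>2$, we also have $\mathbb P(\tau>t)\le\delta$ for some $t=O_{\delta,\lambda}(\Gamma^{-1/(1-\lambda)})$. ∎
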